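# Multitask Online Learning: A Rumor Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a network who face convex losses, observe one subgradient per round, and must keep their messages private or rare. Known algorithms pay for such constraints with a factor multiplying the $\sqrt T$ regret, unless the losses are linear. We show that, against an oblivious adversary, convex losses reduce to the estimation of running sums, with the estimation error entering the regret additively. Hence, on any network and without a trusted party, differential privacy adds only a polylogarithmic term in $T$ to the multitask regret bound, and $\widetilde O(\sqrt T)$ bits of communication preserve that bound. A variant hides the entire history of every agent. On a clique with a common task, its regret is $\widetilde O(\sqrt T/\varepsilon)$ in fixed dimension, however many agents there are. In that setting we prove matching lower bounds for both notions of privacy. We also determine the minimax regret against adaptive adversaries, for whom all three gains disappear.

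## 1 INTRODUCTION

Personalized services improve when their clients pool what they observe. These observations are often sensitive or expensive to transmit, and there may be no server that everybody trusts. We ask how much of the benefit of collaboration survives such constraints when the data are adversarial.

If $N$ agents share $T$ rounds of online convex optimization and never communicate, their total regret is of order $\sqrt{NT}$. On a clique, it drops to $\sqrt{(1+\sigma^2(N-1))T}$ for tasks of variance $\sigma^2$ (Cesa-Bianchi et al., 2022). Achddou, Cesa-Bianchi and Laforgue (2024) extend this bound to arbitrary networks. They also give a private algorithm whose additional regret is polylogarithmic in $T$, and they ask about agent-specific privacy levels and about limits on the size or frequency of messages.

Their private regret analysis needs linear losses: it uses the fact that gradients do not depend on the noisy predictions (their Appendix B.3). The obstacle for convex losses is real. Zero-mean noise is free for a linear loss, but at a kink it costs its own magnitude in every round. To our knowledge, all earlier guarantees for convex losses without a trusted party multiply $\sqrt T$ by a factor that depends on the constraint.

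We remove this obstacle with a general reduction, RUMOR (Theorem 2). It uses two running estimates of the sum of the gradients. The first decides where gradients are queried. The second, the *rumor*, corrects the predictions and never influences the gradients that are used. The kinks that make noise expensive are measured, and they pay for the noise by ruling out comparators.

On any network, the reduction yields the dominating-set bound of Achddou et al. plus an additive cost, under agent-specific privacy levels or a message budget (Theorem 3). Combined with a local betting strategy, it protects all the losses of an agent at once (Theorem 6). Table 1 gives the resulting rates on a clique, together with our lower bounds (Theorems 4 and 5).

| Constraint | Oblivious, upper bound | Oblivious, lower bound | Adaptive, minimax |
|---|---|---|---|
| Each loss is $\varepsilon$-private | $\sqrt T+\widetilde O(d^{3.5}\sqrt N/\varepsilon)$ | $\sqrt T+\sqrt N/\varepsilon$ | $\sqrt{dT}/\varepsilon$ |
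| Each history is $\varepsilon$-private | $\widetilde O(d^{4.5}\sqrt T/\varepsilon)$ | $\sqrt T/\varepsilon$ | $\sqrt{NT}$ if $T\ge64N^2$ |
| $B\le T$ reports | $\sqrt T+\widetilde O(d^{3.5}NT/B)$ | $\sqrt T+T/B$ | $T/\sqrt B$ |

*Table 1: Regret against a common comparator in dimension $d$, up to universal constants. Every entry is capped at $\sqrt{NT}$.*

### 1.1 Related works

**Private online learning.** Tree aggregation (Dwork et al., 2010; Chan et al., 2011) gives an additive privacy cost for linear losses (Agarwal and Singh, 2017), and a multiplicative one for convex losses (Kairouz et al., 2021). With a trusted curator who sees the loss functions, Asi et al. (2024) obtain $\widetilde O(\sqrt T+\sqrt d\,T^{1/3}/\varepsilon^{2/3})$, and a recent preprint (arXiv:2612.28113) obtains $\widetilde O(d^2\sqrt T+d^5/\varepsilon)$. We have no curator and see a single subgradient. Asi et al. (2023) separate oblivious from adaptive adversaries for private experts.

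**Entire histories.** User-level privacy has mostly been studied for stochastic data, without personalization (Levy et al., 2021) or with it (Bietti et al., 2022; Aliakbarpour et al., 2024). Bietti et al. observe that local models can offset the cost of privacy. Our losses and activations are arbitrary.

**Communication.** Kanade et al. (2012) introduce regret–communication trade-offs for experts with distributed activations, and our lower bounds use blocks of repeated losses as theirs do. Van der Hoeven et al. (2022) compress gradients at a multiplicative cost. Such a cost is necessary when each gradient is encoded on its own (Duchi et al., 2018; Acharya et al., 2021).

**Techniques.** Building convex minorants from perturbed plays comes from bandit convex optimization (Bubeck et al., 2017; Lattimore and György, 2023). The noiseless virtual iterate comes from error feedback (Stich and Karimireddy, 2020). Section 4 uses coin betting (Orabona and Pál, 2016), the addition of learners (Cutkosky, 2019), and a privacy filter (Feldman and Zrnic, 2021).

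## 2 PROBLEM SETTING

**Setting.** We use the protocol of Achddou et al. (2024). The agents are the $N$ vertices of a graph $G$, and $\mathcal X$ is the unit ball of $\mathbb R^d$. The horizon $T\ge2$ is known. In round $t$, the active agent $i_t$

1. fetches information from its neighbors;
2. predicts $x_t\in\mathcal X$;
3. observes a subgradient $\nabla\ell_t(x_t)$;
4. sends information to its neighbors.

Each loss $\ell_t$ is convex and comes with a fixed choice of subgradients, of norm at most $1$. Agent $i$ is active $T_i$ times. The activation sequence is fixed in advance and is not secret. For $U=(u_1,\dots,u_N)\in\mathcal X^N$, the multitask regret is
$$R_T(U)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_{i_t})\big).$$
We write $R_T(u)$ when all the $u_i$ equal $u$.

Agents have independent random coins. A *report* is a message that may depend on its sender's gradients and coins. All other messages are functions of earlier reports, so they only relay information. The *transcript* lists all reports, with their senders and times.

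**Definition 1.** Let $\varepsilon_1,\dots,\varepsilon_N\in(0,1]$. An algorithm is *loss-level private* if changing one loss of agent $i$ changes the probability of any set of transcripts by a factor of at most $e^{\varepsilon_i}$. It is *agent-level private* if, when all the losses of agent $i$ are changed, the two laws of the transcript have Rényi divergence of order $\alpha$ at most $\alpha\varepsilon_i^2$, for every $\alpha>1$.

The first notion implies the one of Achddou et al. The second is concentrated differential privacy (Bun and Steinke, 2016).

Unless stated otherwise, the adversary is *oblivious*: it fixes the losses in advance. An *adaptive* adversary instead fixes rules that compute $\ell_t$ from the reports made before $x_t$ is played. Privacy then refers to changing these rules, and we measure $\mathbb E\max_uR_T(u)$.

A *star partition* splits the agents into parts $V_1,\dots,V_\gamma$, each containing a hub adjacent to its other members. The smallest possible $\gamma$ is the domination number of $G$. With $\bar u_k$ the average comparator of $V_k$, we measure task dissimilarity by
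$$\Gamma(U)=\sum_{k=1}^\gamma\sum_{i\in V_k}\|u_i-\bar u_k\|^2 .$$

**Preliminaries.** The letters $c,C$ denote positive universal constants, $\widetilde O$ hides powers of $\log(NdT)$, and $\|v\|_\Sigma^2=v^\top\Sigma v$.

**Definition 2.** A *$\tau$-tracker* receives vectors one at a time. After each, it outputs an estimate of their running sum with error at most $\tau$ in every coordinate. It is *unbiased* if, on every fixed input sequence, each estimate has the running sum as its expectation.

## 3 ALGORITHM AND ANALYSIS

We first describe the reduction for a single learner. Let $K$ be a convex body with $0\in K\subseteq[-2,2]^n$. Let $f_1,f_2,\dots$ be convex functions on $K$, fixed in advance, such that
$$\|\nabla f_t(x)\|\le2\quad\text{and}\quad|\langle\nabla f_t(x),y-y'\rangle|\le2\qquad\text{for all }x,y,y'\in K .$$

RUMOR works in epochs. Each round produces a vector $\hat g_t$ and affine functions $h_{t,1},\dots,h_{t,n}$. Let $S$ and $H_1,\dots,H_n$ be their sums over the past rounds of the current epoch. A first tracker receives $\hat g_t$ and the coefficients of the $h_{t,j}$, and provides estimates $\widehat S$ and $\widehat H_j$. A second, independent and unbiased tracker receives $\hat g_t$, and provides the rumor $\widetilde S$. Each estimate is the tracker's current output minus its output at the start of the epoch.

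> **Algorithm 1: RUMOR**
>
> **Requires:** $\mu>0$, $\omega\in(0,1]$, $\eta\in[0,1/6]$, and a continuous convex function $\Psi_1\ge0$ on $K$. Let $\delta=2^{-15}\omega$.
>
> **At the start of epoch $e$:** let $m,\Sigma$ be the mean and covariance of the density $p_e\propto\exp(-\Psi_e/\mu)$ on $K$. Set $A=8\Sigma/\mu$ and $Q=\delta\Sigma^{1/2}$.
>
> **In round $t$:**
> 1. Set $c_t=m-A\widehat S+o_t$. Draw $z_t$ uniformly from $\{\pm e_1,\dots,\pm e_n\}$ and toss a fair coin.
> 2. On heads, *probe*: play $x_t=c_t+Qz_t$ and set $\hat g_t=2\nabla f_t(x_t)$.
> 3. On tails, *respond*: play the projection onto $K$ of $c_t-2A(\widetilde S-\widehat S)$ and set $\hat g_t=0$.
> 4. Set $h_{t,j}(u)=z_{t,j}\langle\hat g_t,u-c_t\rangle$ and update the trackers.
> 5. If $\|\widehat S\|_\Sigma\ge\mu/32$ or $\omega\sum_j\|\nabla\widehat H_j\|_\Sigma\ge\mu$, close the epoch with
> $$\Psi_{e+1}(u)=\Psi_e(u)+\langle\widehat S,u-m\rangle+\omega\sum_j|\widehat H_j(u)|-\eta\big(\Psi_e(u)-\min\Psi_e\big).$$

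The offset $o_t$ and the discount $\eta$ are zero until Section 4.

Gradients observed in response rounds are discarded, so the noise of the rumor is independent of everything the algorithm learns. The average play is therefore $m-AS$, the iterate of noiseless gradient descent. The next lemma bounds what we pay for playing this point only on average, and shows what we learn in exchange.

**Lemma 1.** *Let $f$ be convex on $K$, let $z$ be uniform on $\{\pm e_j\}$, and suppose that $c+Qz\in K$ for every $z$. Put*
$$g(z)=\nabla f(c+Qz),\qquad\bar g=\mathbb E\,g(z),\qquad q_j=\mathbb E\,z_jg(z),\qquad\kappa=\mathbb E\langle g(z),Qz\rangle .$$
*Then, for all $u\in K$ and all $y$ with $\|y\|_\infty\le1/n$,*
$$0\le\mathbb Ef(c+Qz)-f(c)\le\kappa,\tag{1}$$
$$f(c+Qy)\le f(c)+\langle\bar g,Qy\rangle+3\kappa,\tag{2}$$
$$f(u)\ge f(c)+\langle\bar g,u-c\rangle+\sum_j|\langle q_j,u-c\rangle|-2\kappa.\tag{3}$$

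*Proof.* By convexity, $r(z)=f(c)-f(c+Qz)+\langle g(z),Qz\rangle$ is nonnegative. Together with Jensen's inequality, this gives (1) and $\mathbb Er(z)\le\kappa$. The subgradient inequality at $c+Qz$ reads
$$f(u)\ge f(c)-r(z)+\langle g(z),u-c\rangle.$$
Let $s_j$ be the sign of $\langle q_j,u-c\rangle$. The weights $1+\langle z,s\rangle$ lie in $[0,2]$ and have mean one. Averaging with these weights gives (3).

Averaging without weights shows that the convex function $\varphi(u)=f(u)-f(c)-\langle\bar g,u-c\rangle+\kappa$ is nonnegative. The weights $1+n\langle z,y\rangle$ lie in $[0,2]$, have mean one, and give $z$ the mean $y$. Hence $\varphi(c+Qy)\le2\,\mathbb E\varphi(c+Qz)\le4\kappa$, which is (2). ∎

The price of noise is $\kappa=\sum_j\langle q_j,Qe_j\rangle$. It is large only if the $q_j$ are large, and then (3) penalizes most comparators drawn from $p_e$. The probes are much narrower than $p_e$, so this penalty exceeds the price. As a result, every closed epoch pays for its own errors.

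**Theorem 2.** *Let $\tau\ge1$ and $0<\lambda\le T$. Given a $\tau$-tracker and an independent unbiased $\tau$-tracker, RUMOR can be tuned so that, for all $T'\le T$ and $u\in K$,*
$$\mathbb E\sum_{t=1}^{T'}\big(f_t(x_t)-f_t(u)\big)\le\frac\lambda2\|u\|^2+C\,\frac{T'}\lambda+C\,n^3\tau\ln T .$$

Up to a constant, the first two terms are those of online gradient descent. They involve neither $\tau$ nor the dimension. Proofs for this section are in Appendix A.

### 3.1 Arbitrary Networks

Each hub runs RUMOR for its part. The active agent fetches the hub's state, plays, and reports on its own running sums. The hub adds up the reported estimates, so it need not be trusted.

**Theorem 3.** *Fix any graph, a star partition, and $\Gamma\ge0$. Let $n_k=(|V_k|+1)d$, or $n_k=d$ if $\Gamma=0$. The following bounds hold for all $U$ with $\Gamma(U)\le\Gamma$.*

1. *There is a loss-level private algorithm with*
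$$\mathbb ER_T(U)\le C\sqrt{(\gamma+\Gamma)T}+\widetilde O\Big(\sqrt d\,\sum_kn_k^3\Big(\sum_{i\in V_k}\varepsilon_i^{-2}\Big)^{1/2}\Big).$$
2. *For $1\le B\le T$, there is an algorithm that makes at most $B$ reports in expectation, each of $O(\log(2Nd))$ bits, with*
$$\mathbb ER_T(U)\le C\sqrt{(\gamma+\Gamma)T}+\widetilde O\Big(\frac TB\sqrt d\,\sum_kn_k^3|V_k|\Big).$$

Suppose that adjacent comparators are within distance $\Delta$, and that neighborhoods have at most $N_{\max}$ agents. Then $\Gamma(U)\le\gamma\Delta^2(N_{\max}-1)$. So the leading term recovers the non-private bound $\sqrt{(1+\Delta^2(N_{\max}-1))\gamma T}$ of Achddou et al. Unlike their algorithm, ours takes the bound on task dissimilarity as an input.

By the second claim, $\widetilde O(\sqrt T)$ bits preserve the leading term for fixed $N$ and $d$. This remains true if relayed bits are counted, since the hub can forward each report once to each member, who then recomputes the state.

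### 3.2 Lower Bounds

The lower bounds below use linear losses and hold on every graph, even if each report reaches all agents at once. We assume $T\ge N$ and $1\le B\le T$.

**Theorem 4.** *Let all $\varepsilon_i$ equal $\varepsilon$. For every algorithm, there are an oblivious adversary and a comparator $u$ such that $\mathbb ER_T(u)\ge c\min\{\sqrt{NT},\rho\}$, where*

1. *$\rho=\sqrt T+\sqrt N/\varepsilon$ if the algorithm is loss-level private;*
2. *$\rho=\sqrt T/\varepsilon$ if it is agent-level private;*
3. *$\rho=\sqrt T+T/B$ if it makes at most $B$ reports in expectation.*

On a clique with a common task and in fixed dimension, the loss-level minimax regret is thus $\min\{\sqrt{NT},\sqrt T+\sqrt N/\varepsilon\}$ up to logarithms. Sharing stops being useful at $\varepsilon\approx1/\sqrt T$, whatever the number of agents. Against an adaptive adversary the picture is different.

**Theorem 5.** *On a clique, the minimax regret against adaptive adversaries is, up to universal constants,*

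1. *$\sqrt{hT}$ under loss-level privacy, where $h$ is the largest integer such that at least $h$ agents have $d/\varepsilon_i^2\ge h$;*
2. *$\sqrt{NT}$ under agent-level privacy, if $T\ge64N^2$;*
3. *$\min\{\sqrt{NT},T/\sqrt B\}$ with $B$ reports, of any size, in expectation.*

Obliviousness is therefore necessary for an additive cost. Without it, one cannot improve on letting the most private agents learn alone while the others randomize each gradient separately.

## 4 AN AGENT-LEVEL PRIVATE VARIANT

An agent's history can move a sum of gradients by $T_i$, and hiding a change of that size would make the regret linear. The variant of this section reduces the influence of a history to about $\sqrt{T_i}$, as if its gradients were independent and centered.

Each agent uses its offset $o_t$ to bet that its recent gradients will persist. When its statistics grow too fast to be hidden, it silently leaves and learns alone. We show that it has by then earned the price of learning alone, either from its bets or from the kinks it has reported. The statistics are expressed in the coordinates given by $\Sigma$, where bets in all directions are feasible. The discount $\eta$ absorbs the resulting errors at distant comparators.

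**Theorem 6.** *Fix any graph and a star partition, and suppose that the counts $T_i$ are known. There is an agent-level private algorithm such that, for all $U$ with $\Gamma(U)=0$,*
$$\mathbb ER_T(U)=\widetilde O\Big(d^{4.5}\Big(\gamma\sum_{i=1}^NT_i/\varepsilon_i^2\Big)^{1/2}\Big).$$

The proof is in Appendix B. With equal privacy levels, the bound is $\widetilde O(d^{4.5}\sqrt{\gamma T}/\varepsilon)$, and $N$ enters only through $\gamma$ and logarithms. On a clique in fixed dimension, it matches Theorem 4. Collaboration then helps as soon as $\varepsilon$ exceeds $1/\sqrt N$ by a polylogarithmic factor.

## 5 CONCLUSION

Against an oblivious adversary, agents with convex losses can collaborate as soon as they can maintain unbiased running sums. This determines the cost of privacy for a common task on a clique, up to logarithms and powers of the dimension. We do not obtain the optimal powers of $d$, nor the optimal powers of $N$ in the additive terms for distinct tasks and for message budgets. Adapting to an unknown $\Gamma$, and extending Theorem 6 to $\Gamma>0$, remain open. We have not analyzed the running time, which is dominated by computing the mean and covariance of an explicit log-concave density.

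## References

- Acharya, J., Canonne, C., Mayekar, P., and Tyagi, H. (2021). Information-constrained optimization: can adaptive processing of gradients help? *NeurIPS*.
- Achddou, J., Cesa-Bianchi, N., and Laforgue, P. (2024). Multitask online learning: Listen to the neighborhood buzz. *AISTATS*. arXiv:2310.17385.
- Agarwal, N. and Singh, K. (2017). The price of differential privacy for online learning. *ICML*.
- Aliakbarpour, M., Bairaktari, K., Smith, A., Swanberg, M., and Ullman, J. (2024). Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374.
- arXiv:2612.28113 (2026). A few experts suffice: Near-optimal (private) online learning with limited subscriptions.
- Asi, H., Feldman, V., Koren, T., and Talwar, K. (2023). Private online prediction from experts: Separations and faster rates. *COLT*.
- Asi, H., Koren, T., Liu, D., and Talwar, K. (2024). Private online learning via lazy algorithms. *NeurIPS*.
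- Bietti, A., Wei, C.-Y., Dudík, M., Langford, J., and Wu, Z. S. (2022). Personalization improves privacy–accuracy tradeoffs in federated learning. *ICML*.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22.
- Bubeck, S., Lee, Y. T., and Eldan, R. (2017). Kernel-based methods for bandit convex optimization. *STOC*.
- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Cesa-Bianchi, N., Laforgue, P., Paudice, A., and Pontil, M. (2022). Multitask online mirror descent. *TMLR*.
- Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM TISSEC*, 14(3).
- Cutkosky, A. (2019). Combining online learning guarantees. *COLT*.
- Duchi, J., Jordan, M., and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA*, 113.
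- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- Evgeniou, T. and Pontil, M. (2004). Regularized multi-task learning. *KDD*.
- Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.
- Kairouz, P., McMahan, B., Song, S., Thakkar, O., Thakurta, A., and Xu, Z. (2021). Practical and private (deep) learning without sampling or shuffling. *ICML*.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *JCSS*, 71.
- Kanade, V., Liu, Z., and Radunović, B. (2012). Distributed non-stochastic experts. *NeurIPS*.
- Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. *COLT*.
- Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M., and Suresh, A. T. (2021). Learning with user-level privacy. *NeurIPS*.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.
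- Orabona, F. and Pál, D. (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- Stich, S. and Karimireddy, S. P. (2020). The error-feedback framework: SGD with delayed gradients. *JMLR*, 21.
- Van der Hoeven, D., Hadiji, H., and van Erven, T. (2022). Distributed online learning for joint regret with communication constraints. *ALT*.

## A Technical Proofs (Results from Section 3)

### A.1 Log-concave densities

Linear images of log-concave laws are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb P(|Y|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5). We use three consequences.

- **(F1)** If $\|x-m\|_{\Sigma^{-1}}\le1/e$, then $x\in K$. Indeed, the support of every such $Y$ reaches $1/e$, and $K$ is closed and convex.
- **(F2)** $\mathbb P(|Y-b|\ge1/4)\ge1/2$ for every $b$.
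- **(F3)** $\mathbb Ee^{aY}\le e^{a^2}$ for $|a|\le1/8$. Indeed, $\mathbb E|Y|^k\le e\,k!$, so $\mathbb Ee^{aY}\le1+a^2/2+e|a|^3/(1-|a|)$.

**Lemma 7.** *Let $V=(\Psi_e-\min\Psi_e)/\mu$. For all $a\in[0,1)$ and $u\in K$,*
$$\mathbb E_{p_e}e^{aV}\le(1-a)^{-n}\qquad\text{and}\qquad\|u-m\|_{\Sigma^{-1}}\le e\,(n+1+V(u)).$$

*Proof.* Let $x^*$ minimize $V$. By convexity, $V(ax^*+(1-a)x)\le(1-a)V(x)$. A change of variables gives $\int_Ke^{-(1-a)V}\le(1-a)^{-n}\int_Ke^{-V}$, which is the first claim.

Now let $t=1/(n+1+V(u))$, $X\sim p_e$, and $X'=(1-t)X+tu$. Since $V(X')\le V(X)+1$ and $(1-t)^{-n}\le e$, the density of $X'$ is at most $e^2p_e$. Hence, for $\|v\|_\Sigma=1$,
$$t^2\langle v,u-m\rangle^2=\big(\mathbb E\langle v,X'-m\rangle\big)^2\le\mathbb E\langle v,X'-m\rangle^2\le e^2 .\qquad∎$$

### A.2 The main inequality

We analyze Algorithm 1 in the generality needed for Section 4. Let $\mathcal F_t$ be generated by the randomness of the first tracker, and by the coins and directions $z_s$ of the rounds $s<t$. The offset $o_t$ may be any $\mathcal F_t$-measurable vector. Round $t$ may also be *skipped* by an $\mathcal F_t$-measurable decision, in which case $\hat g_t=0$.

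Let $\bar g_t,q_{t,j},\kappa_t$ be the quantities of Lemma 1 for $f_t$ and $c_t$. They are set to zero in skipped rounds.

**Lemma 8.** *Suppose that, at all times and for all $u\in K$,*
$$\max\big\{\|\widehat S-S\|_\Sigma,\|\widetilde S-S\|_\Sigma\big\}\le\frac{\delta\mu}{32n},\qquad\omega\sum_j\|\nabla\widehat H_j-\nabla H_j\|_\Sigma\le\frac\mu4,\tag{4}$$
$$\|\hat g_t\|_\Sigma\le\frac\mu{100},\qquad\|o_t\|_{\Sigma^{-1}}\le\frac1{10},\tag{5}$$
$$\langle\widehat S-S,u-m\rangle+\omega\sum_j|\widehat H_j(u)-H_j(u)|+2n\eta\mu\le2^{-12}\mu+\eta\big(\Psi_e(u)-\min\Psi_e\big).\tag{6}$$
*Fix $u\in K$ and $T'\le T$, and let $K_u=(1-1/T)u+K/T$. The expected regret against $u$ on the unskipped rounds up to $T'$ is at most*
$$\max_{K_u}\Psi_1+2+\mu(1+n\ln T)+\frac{2^{13}n\omega^2T'}\mu+\mathbb E\sum_t\Big(\frac4\mu\|\hat g_t\|_\Sigma^2+\langle\hat g_t,o_t\rangle-\kappa_t\Big).$$

*Proof.* **One round.** When a round starts, $\|\widehat S\|_\Sigma<\mu/32$. So $\|c_t-m\|_{\Sigma^{-1}}\le1/4+1/10$, and all probes lie in $K$ by (F1). Before projection, the response is $c_t+Qy$ with
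$$y=-\frac{16}{\delta\mu}\Sigma^{1/2}(\widetilde S-\widehat S).$$
By (4), $\|y\|\le1/n$. So the projection is inactive and (2) applies.

The variables $m,\Sigma,c_t,S,\widehat S$, the starting time of the epoch, and the past inputs of the second tracker are all $\mathcal F_t$-measurable. The randomness of that tracker is independent of $\mathcal F_t$. Hence $\mathbb E[\widetilde S\mid\mathcal F_t]=S$. Let $w_t=m-AS$, with $S$ taken at the start of round $t$. For an unskipped round and any $u'\in K$, averaging (1) and (2) and subtracting (3) gives
$$\mathbb E[f_t(x_t)\mid\mathcal F_t]-f_t(u')\le\langle\bar g_t,w_t+o_t-u'\rangle-\sum_j|\langle q_{t,j},u'-c_t\rangle|+4\kappa_t .$$
Given $\mathcal F_t$, the variables $\hat g_t$ and $\langle\hat g_t,Qz_t\rangle$ have means $\bar g_t$ and $\kappa_t$. The expected regret against $u'$ is therefore at most $\mathbb E\sum_eX_e+\mathbb E\sum_t(\langle\hat g_t,o_t\rangle-\kappa_t)$, where
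$$X_e=\sum_{t\in e}\Big(\langle\hat g_t,w_t-u'\rangle-\sum_j|\langle q_{t,j},u'-c_t\rangle|+5\langle\hat g_t,Qz_t\rangle\Big).$$

**One epoch.** From now on, $S,H_j$ and their estimates take their values at the end of epoch $e$. If the last epoch is unfinished, we apply the update of step 5 to it anyway. Neither closing test held before the last round of the epoch, so (4) and (5) give
$$\|\widehat S\|_\Sigma\le\mu/24,\qquad\omega\sum_j\|\nabla H_j\|_\Sigma\le2\mu .$$

We bound the three parts of $X_e$. First, expanding $\|S\|_A^2$ and using (4),
$$\sum_{t\in e}\langle\hat g_t,w_t-u'\rangle=\langle S,m-u'\rangle-\frac4\mu\|S\|_\Sigma^2+\frac4\mu\sum_{t\in e}\|\hat g_t\|_\Sigma^2,\qquad\frac4\mu\|S\|_\Sigma^2\ge\frac4\mu\|\widehat S\|_\Sigma^2-2^{-15}\mu .$$

Second, let $D_e\in\mathbb R^n$ have coordinates $H_j(u')-\sum_{t\in e}\langle q_{t,j},u'-c_t\rangle$. Since $\omega\le1$,
$$-\sum_{t\in e}\sum_j|\langle q_{t,j},u'-c_t\rangle|\le-\omega\sum_j|H_j(u')|+\omega\sqrt n\,\|D_e\|,$$
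and the last term is at most $2^{-12}\mu+2^{10}n\omega^2\|D_e\|^2/\mu$.

Third,
$$5\sum_{t\in e}\langle\hat g_t,Qz_t\rangle=5\sum_j\langle\nabla H_j,Qe_j\rangle\le5\delta\sum_j\|\nabla H_j\|_\Sigma\le10\cdot2^{-15}\mu .$$

We add these bounds, and use (6) and the update rule:
$$X_e\le\Psi_e(u')-\Psi_{e+1}(u')+2^{-10}\mu-\frac4\mu\|\widehat S\|_\Sigma^2-2n\eta\mu+\frac4\mu\sum_{t\in e}\|\hat g_t\|_\Sigma^2+\frac{2^{10}n\omega^2}\mu\|D_e\|^2.\tag{7}$$

**The potential.** Let $\Phi_e=-\mu\ln\int_K\exp(-\Psi_e/\mu)$, and let $x\sim p_e$. Hölder's inequality gives
$$\Phi_e-\Phi_{e+1}\le\frac\mu3\Big(\ln\mathbb Ee^{-3\langle\widehat S,x-m\rangle/\mu}+\ln\mathbb Ee^{3\eta V(x)}+\ln\mathbb Ee^{-3\omega\sum_j|\widehat H_j(x)|/\mu}\Big).$$
The first term contributes at most $3\|\widehat S\|_\Sigma^2/\mu$, by (F3). The second contributes at most $2n\eta\mu$, by Lemma 7. The third is nonpositive.

The third term is strictly negative when the second closing test holds. Let $s_j=\|\nabla\widehat H_j\|_\Sigma$, the standard deviation of $\widehat H_j(x)$, and suppose that $\Lambda=\omega\sum_js_j\ge\mu$. The variable
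$$\omega\sum_j\frac{s_j}4\,\mathbb I\{|\widehat H_j(x)|\ge s_j/4\}$$
is at most $\omega\sum_j|\widehat H_j(x)|$. It lies in $[0,\Lambda/4]$, and its mean is at least $\Lambda/8$ by (F2). By convexity of the exponential, the third expectation is at most $(1+e^{-3/4})/2$. The third term then contributes at most $-\mu/10$.

If instead the first closing test holds, then $\|\widehat S\|_\Sigma^2/\mu\ge2^{-10}\mu$. So every closed epoch satisfies
$$\Phi_{e+1}-\Phi_e+\frac4\mu\|\widehat S\|_\Sigma^2+2n\eta\mu\ge2^{-10}\mu,\tag{8}$$
and the left side is nonnegative for an unfinished epoch.

**Summation.** Each $D_e$ is a sum of martingale differences, and the epoch containing round $t$ is $\mathcal F_t$-measurable. Therefore
$$\mathbb E\sum_e\|D_e\|^2\le\sum_t\mathbb E\langle\hat g_t,u'-c_t\rangle^2\le8T'.$$
Substituting (8) into (7) and telescoping, we get
$$\mathbb E\sum_eX_e\le\Psi_1(u')+\mathbb E[\Phi_{\rm end}-\Psi_{\rm end}(u')]-\Phi_1+\mu+\frac4\mu\mathbb E\sum_t\|\hat g_t\|_\Sigma^2+\frac{2^{13}n\omega^2T'}\mu .$$
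Finally, average over $u'$ uniform in $K_u$. By Jensen's inequality, the average of $\Phi_{\rm end}-\Psi_{\rm end}(u')$ is at most $-\mu\ln\operatorname{vol}K_u$. Also $-\Phi_1\le\mu\ln\operatorname{vol}K$. These two terms add up to $n\mu\ln T$. We conclude using $f_t(u')\le f_t(u)+2/T$. ∎

### A.3 Proof of Theorem 2

Take $o_t=0$, $\eta=0$, and
$$\mu=2^{21}n^2\tau,\qquad\lambda'=\max\{\lambda,\mu\},\qquad\Psi_1(u)=\frac{\lambda'}2\|u\|^2,\qquad\nu=\sqrt{\mu/\lambda'}\le1,\qquad\omega=\frac\nu{\sqrt n}.$$
Every $\Psi_e$ is $\lambda'$-strongly convex. The Brascamp–Lieb (1976) inequality then gives $\Sigma\preceq\nu^2I$.

Each coordinate of an epoch sum is estimated within $2\tau$. So each estimated vector has $\Sigma$-norm error at most $2\nu\sqrt n\,\tau=\delta\mu/(32n)$, which gives (4). Condition (5) follows from $\|\hat g_t\|\le4$. Since $K\subseteq[-2,2]^n$, the left side of (6) is at most
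$$8n\tau+2\omega n\tau(2n+1)\le14n^2\tau\le2^{-12}\mu.$$

We can thus apply Lemma 8, where $\kappa_t\ge0$, $n\omega^2/\mu\le1/\lambda$, and $4\,\mathbb E\|\hat g_t\|_\Sigma^2/\mu\le32/\lambda$. It remains to note that
$$\max_{K_u}\Psi_1\le\frac{\lambda'}2\Big(\|u\|^2+\frac{4n}T\Big)\le\frac\lambda2\|u\|^2+4n\mu .\qquad∎$$

### A.4 Proof of Theorem 3

Following Evgeniou and Pontil (2004), hub $k$ learns a shared vector $w$ and corrections $(v_i)_{i\in V_k}$. It uses
$$K=\{(w,v):\|w\|\le1,\ \|w+v_i\|\le1\text{ for all }i\in V_k\},\qquad f_t(w,v)=\ell_t(w+v_{i_t}).$$
If $\Gamma=0$, we drop the $v_i$. The assumptions of Section 3 hold with $n=n_k$. The comparator $w=\bar u_k$, $v_i=u_i-\bar u_k$ has squared norm at most $1+\sum_{i\in V_k}\|u_i-\bar u_k\|^2$. Suppose that hub $k$ has $\tau_k$-trackers. Theorem 2 with $\lambda=\sqrt{T/(\gamma+\Gamma)}$ gives
$$\mathbb ER_T(U)\le C\sqrt{(\gamma+\Gamma)T}+C\sum_kn_k^3\tau_k\ln T .$$
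We now build the trackers. In each round, the input of either tracker has $\ell_1$ norm at most $2\|\hat g_t\|_1+|\langle\hat g_t,c_t\rangle|\le12\sqrt d$.

**Privacy.** Let $L=\lceil\log_2(4NdT)\rceil$. Each agent numbers its own activations, and considers their dyadic intervals of lengths $1,2,\dots,2^{L-1}$. When an interval is completed, agent $i$ reports, for each tracker, the sum of its inputs over the interval. It adds independent Laplace noise of scale $48\sqrt d\,L/\varepsilon_i$ to each coordinate. The hub estimates each agent's running sum from at most $L$ intervals, and adds these estimates.

Fix the coins, the directions $z_t$, and the transcript. All plays are then determined. So changing one loss of agent $i$ changes the inputs of a single round, and hence at most $2L$ interval sums, each by at most $24\sqrt d$ in $\ell_1$ norm. The density of the transcript is a product of Laplace densities, and it changes by a factor of at most $e^{\varepsilon_i}$.

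The error vector of each tracker is symmetric and does not depend on its inputs. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ all errors at all hubs are at most
$$\tau_k=C\sqrt d\,L^{5/2}\Big(\sum_{i\in V_k}\varepsilon_i^{-2}\Big)^{1/2}$$
in every coordinate. For the analysis, replace by zero every error vector that violates this bound. By symmetry, this yields unbiased $\tau_k$-trackers. The real and modified executions coincide with probability at least $1-1/T$, so their expected regrets differ by at most $4$.

**Few reports.** Let $a=24\sqrt d\,T/B$. For each coordinate $s$ of its running sums, an agent maintains an announced multiple of $a$. A report names a tracker, a coordinate and a sign, and moves the announced value by $\pm a$.

For the first tracker, the agent moves the announced value toward $s$ whenever the two are at least $a$ apart. This takes at most $12\sqrt d\,T/a=B/2$ reports in total.

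For the second tracker, it announces $a\lfloor s/a+\xi\rfloor$, with $\xi$ uniform on $[0,1)$ and drawn once, as in Kalai and Vempala (2005). This estimate is unbiased. The inputs are independent of $\xi$, so an increment $x$ causes $|x|/a$ reports in expectation. The expected total is again at most $B/2$.

Both trackers have $\tau_k=|V_k|\,a$. ∎

### A.5 Proofs of Theorems 4 and 5

The likelihood of a transcript $\pi$ is a product of one factor per agent, and the factor of agent $i$ depends only on $\pi$ and on the losses, or rules, of $i$. This has two consequences.

First, given $\pi$ and its own losses, an agent's coins are independent of the other agents' losses.

Second, let $P,P'$ be the laws of the transcript under two inputs. Let $P^{(i)}$ be its law when only agent $i$ is switched to the second input. Then
$$\mathrm{KL}(P\|P')=\sum_i\mathrm{KL}(P\|P^{(i)}).\tag{9}$$
This also holds for random inputs that are independent across agents.

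We further use that a likelihood ratio within $e^{\pm a}$ implies $\mathrm{KL}\le a^2/2$ (Bun and Steinke, 2016). Rounds left over in the constructions below have zero loss.

**Theorem 4, claims 1 and 2.** Activate $N'\le N$ agents $r=\lfloor T/N'\rfloor$ times each. Draw a uniform sign $\theta$. Let $\ell_t(x)=g_t\langle e_1,x\rangle$, where the $g_t$ are conditionally independent signs of mean $\beta\theta$, and $\beta\le1/(4\sqrt r)$.

Fix an agent, and compare the joint laws of its losses, its coins and the transcript under the two values of $\theta$. Its own losses contribute at most $4r\beta^2\le1/4$ to the divergence. Suppose that, given these losses, the transcript contributes at most $1/4$. Then Pinsker's inequality gives $|\mathbb E\,\theta\langle e_1,x_t\rangle|\le1/2$ in all its rounds. The expected regret against $-\theta e_1$ is therefore at least $\beta N'r/2$. Taking $N'=1$ gives $c\sqrt T$ for every algorithm.

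Under agent-level privacy, each of the other $N'-1$ agents contributes at most $\varepsilon^2$ to (9). We take $N'=\min\{N,\lceil1/(4\varepsilon^2)\rceil\}$ and $\beta=1/(4\sqrt r)$.

Under loss-level privacy, reversing the bias of one sign changes the likelihood by a factor of at most $1+\beta(e^\varepsilon-1)\le e^{2\beta\varepsilon}$. Each agent thus contributes at most $2\beta^2\varepsilon^2r^2$ to (9). We take $N'=N$ and $\beta=\min\{1/(4\sqrt r),1/(4\varepsilon r\sqrt N)\}$.

**Blocks.** The remaining lower bounds use $M=\lfloor T/k\rfloor$ blocks, in each of which $k\le N$ distinct agents are active once. Block $b$ has an independent vector $\theta_b$, uniform on $\{\pm d'^{-1/2}\}^{d'}$ in the first $d'$ coordinates. We take $d'=1$ unless stated otherwise. Khintchine's inequality gives $\mathbb E\|\sum_b\theta_b\|\ge\sqrt M/2$.

For $t$ in block $b$, let $\pi_t$ be the transcript before $x_t$ is played, and let
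$$y_t=\mathbb E[\theta_b\mid\pi_t,\theta_1,\dots,\theta_{b-1}].$$
Given these variables, $x_t$ is independent of $\theta_b$, because agent $i_t$ has not yet been active in the block. Applying Pinsker's inequality to each coordinate of $\theta_b$ gives
$$\mathbb E\|y_t\|^2\le\frac2{d'}\,I(\theta_b;\pi_t\mid\theta_1,\dots,\theta_{b-1}).\tag{10}$$

Let $p_b$ be the probability that some report is made during block $b$, so that $\sum_bp_b\le B$ under a budget. Given the past, $\theta_b$ has mean zero. Its integral over the event of silence up to round $t$ is thus minus its integral over the complement. Hence
$$\mathbb E\|y_t\|^2\le\mathbb E\|y_t\|\le2p_b.\tag{11}$$

**Theorem 4, claim 3.** Use $\ell_t(x)=\langle\theta_b,x\rangle$. By (11), the expected regret against the best comparator is at least $k\sqrt M/2-2kB$. Take $k=\min\{N,\lfloor T/(128B^2)\rfloor\}$. If $k\ge1$, then $M\ge64B^2$ and the regret is at least $c\sqrt{kT}$. If $k=0$, the bound $c\sqrt T$ suffices. ∎

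**Theorem 5, lower bounds.** Use $\ell_t(x)=\langle\theta_b-y_t,x\rangle/2$. The expected loss of the algorithm is zero. The block sums $\sum_{t\in b}y_t$ are martingale differences. So, provided that
$$\sum_b\max_{t\in b}\mathbb E\|y_t\|^2\le M/16,\tag{12}$$
we have $\mathbb E\|\sum_ty_t\|\le k\sqrt M/4$, and the regret is at least
$$\frac12\,\mathbb E\Big\|k\sum_b\theta_b-\sum_ty_t\Big\|\ge\frac{k\sqrt M}8\ge c\sqrt{kT}.$$
We check (12) in each case.

1. Take $d'=d$, and $k=\lceil h/16\rceil$ agents with $\varepsilon_i^2\le d/h$. Before any prediction, at most $h/16$ of them have received a loss that depends on $\theta_b$, one loss each. By (9), the information in (10) is at most $d/32$.
2. Take $k=N$. By the chain rule and (9), the informations in (10), one per block, add up to at most $I(\theta_1,\dots,\theta_M;\pi)\le\sum_i\varepsilon_i^2\le N$. Moreover, $M\ge32N$.
3. Take $k=\min\{N,\lfloor T/(64B)\rfloor\}$, so that $M\ge32B$, and use (11). If $k=0$, the bound $c\sqrt T$ suffices.

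**Theorem 5, upper bounds.** An agent running gradient descent alone makes no report and has regret at most $\sqrt{T_i}$. This gives $\sqrt{NT}$. Shared gradient descent on conditionally unbiased gradient estimates of second moment at most $v$ has regret $O(\sqrt{vT})$, even against an adaptive adversary.

For claim 3, report each gradient with probability $B/T$ and rescale it, so that $v=T/B$.

For claim 1, at most $h$ agents have $d/\varepsilon_i^2\ge h+1$. They learn alone, at total cost $\sqrt{hT}$. The others share gradients through the unbiased $\varepsilon_i$-private randomizer of Duchi et al. (2018), whose second moment is $O(d/\varepsilon_i^2)=O(h)$. ∎

## B Technical Proofs (Results from Section 4)

We prove Theorem 6. Agents and parts that are never active are ignored. Each hub runs Algorithm 1 with $K=\mathcal X$, $n=d$, $\Psi_1=0$ and $\omega=1$. In particular, $\Sigma\preceq I$.

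**Normalized statistics.** The first tracker receives $(a_t,\zeta_t)$ and the second receives $a_t$, where
$$a_t=\Sigma^{1/2}\hat g_t,\qquad\zeta_t=\big(z_{t,j}a_t,\ z_{t,j}\langle\hat g_t,c_t-m\rangle\big)_{j\le d}.$$
Since $m$ and $\Sigma$ are constant during an epoch, the epoch sums of these vectors determine $S$ and the $H_j$. With the offsets defined below, $\|c_t-m\|_{\Sigma^{-1}}\le1/2$, so $\|a_t\|\le2$ and $\|\zeta_t\|\le3$.

Let $L$ and the dyadic intervals be as in Appendix A.4. The *energy* of a sequence $x$ indexed by an agent's activations, and padded with zeros, is
$$\mathcal E(x)=\sum_{I\text{ dyadic}}\Big\|\sum_{t\in I}x_t\Big\|^2 .$$
Its square root is a norm, and $\sqrt{\mathcal E(x)}\le\sqrt L\sum_t\|x_t\|$.

**Betting and leaving.** Agent $i$ has a budget $Z_i=2^{40}d^2L^3T_i$, a rate $\beta_i=1/(20\sqrt{T_iLZ_i})$, and a wealth $W_i$, initially $1/N$.

In each of its rounds $t$, it adds up its earlier vectors $a_s$ in each of the $L$ intervals containing $t$. Let $b_t$ be the total of these $L$ sums. The agent uses the offset
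$$o_t=-\beta_iW_i\Sigma^{1/2}b_t,$$
and afterwards multiplies $W_i$ by $1+\beta_i\langle a_t,b_t\rangle$. The sum of $\langle\hat g_t,o_t\rangle$ over its rounds is therefore $1/N-W_i$.

The agent *leaves* as soon as $W_i\ge\sqrt{T_i}$, $\mathcal E(a)\ge Z_i$, or $\mathcal E(\zeta)\ge Z_i$. Its later rounds are skipped: it feeds zeros to the trackers and runs gradient descent alone, with regret at most $\sqrt{T_i}$.

Before it leaves, $\|b_t\|^2\le LZ_i$. Hence $\|o_t\|_{\Sigma^{-1}}\le1/20$ and $|\beta_i\langle a_t,b_t\rangle|\le1/10$, and $W_i$ stays positive.

**Privacy.** The agent reports interval sums as in Appendix A.4, also after leaving, but with Gaussian noise of variance $s_i^2=24Z_i/\varepsilon_i^2$ per coordinate. Whatever the transcript, the final energies of $a$ and $\zeta$ are at most $(\sqrt{Z_i}+3\sqrt L)^2\le4Z_i$. So the noiseless reports of agent $i$ have total squared norm at most $12Z_i$.

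Fix the coins and the directions $z_t$. Let $P,P'$ be the densities of the transcript under two histories of agent $i$. Each is a product of Gaussian densities whose means depend on earlier reports, and only the factors of agent $i$ differ. Along any transcript, the two sequences of means are at squared distance at most $48Z_i$. Completing squares, $P^\alpha P'^{1-\alpha}$ equals a probability density times a factor of at most
$$\exp\Big(\alpha(\alpha-1)\frac{48Z_i}{2s_i^2}\Big)=\exp\big(\alpha(\alpha-1)\varepsilon_i^2\big).$$
Integrating, and then averaging over the coins and directions, proves agent-level privacy.

**Accuracy.** The truncation argument of Appendix A.4 lets us assume, at a cost of $4$ in regret, that hub $k$ has unbiased $\tau$-trackers with
$$\tau=C\,d\,L^{5/2}\Big(\sum_{i\in V_k}T_i/\varepsilon_i^2\Big)^{1/2}.$$
Take $\mu=2^{21}d^{5/2}\tau$ and $\eta=12d^{3/2}\tau/\mu$. Each estimated vector has $\Sigma$-norm error at most $2\sqrt d\,\tau$, so (4) holds. Condition (5) holds by the bounds above.

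For (6), let $r=\|u-m\|_{\Sigma^{-1}}$. Lemma 7 gives $r+1\le7d+3V(u)$. Hence the left side of (6) is at most
$$4d^{3/2}\tau(r+1)+24d^{5/2}\tau\le52d^{5/2}\tau+\eta\mu V(u)\le2^{-12}\mu+\eta\big(\Psi_e(u)-\min\Psi_e\big).$$

Let $J_i$ be the sum of the $\kappa_t$ over the rounds of agent $i$. We apply Lemma 8, noting that $\sum_{i\in V_k}T_i\le\tau^2$, and add the skipped rounds. The expected regret of part $k$ is at most
$$C\,d\mu\ln T+\mathbb E\sum_{i\in V_k}\Big(\sqrt{T_i}\;\mathbb I\{i\text{ leaves}\}-W_i-J_i\Big).\tag{13}$$

**Leaving is paid for.** We claim that, with probability at least $1-1/T$, every agent that leaves has $W_i+J_i\ge\sqrt{T_i}$. This is immediate for the first leaving condition.

Suppose that $\mathcal E(a)\ge Z_i$. Expanding the energy gives
$$\mathcal E(a)=2\sum_t\langle a_t,b_t\rangle+L\sum_t\|a_t\|^2,$$
so $\sum_t\langle a_t,b_t\rangle\ge Z_i/4$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
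$$\ln(NW_i)\ge\frac{\beta_iZ_i}4-4\beta_i^2LZ_iT_i=\frac{2^{20}dL}{80}-\frac1{100}\ge L .$$
Hence $W_i\ge\sqrt{T_i}$.

For the last condition, let $\bar\zeta_t=\mathbb E[\zeta_t\mid\mathcal F_t]$. Average (3) over the points $u=c_t\pm Qe_l$ and use (1). This gives
$$\frac1d\sum_{j,l}|\langle q_{t,j},Qe_l\rangle|\le3\kappa_t .$$
The coordinates of $\bar\zeta_t$ are $\Sigma^{1/2}q_{t,j}$ and $\langle q_{t,j},c_t-m\rangle$. So $\|\bar\zeta_t\|\le6d\kappa_t/\delta$, and
$$\sqrt{\mathcal E(\bar\zeta)}\le6\cdot2^{15}\,d\sqrt L\,J_i.$$

The vectors $\zeta_t-\bar\zeta_t$ are martingale differences with at most $2d^2$ coordinates, each bounded by $4$. By Azuma's inequality and a union bound, with probability at least $1-1/T$ the following holds for all agents: each coordinate of their sum over a dyadic interval containing $l$ rounds has square at most $192\,lL$. On this event, $\mathcal E(\zeta-\bar\zeta)\le384\,d^2L^2T_i$. If moreover $J_i<\sqrt{T_i}$, then
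$$\sqrt{\mathcal E(\zeta)}\le(6\cdot2^{15}+20)\,dL\sqrt{T_i}<\sqrt{Z_i},$$
and the last leaving condition cannot hold. This proves the claim.

Since $W_i,J_i\ge0$ and $\sum_i\sqrt{T_i}\le T$, the expectation in (13) is at most $1$. The expected regret of part $k$ is thus
$$O\Big(d^{9/2}L^{7/2}\Big(\sum_{i\in V_k}T_i/\varepsilon_i^2\Big)^{1/2}\Big).$$
Summing over the $\gamma$ parts with the Cauchy–Schwarz inequality completes the proof. ∎
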